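\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Every learning rule is a data augmentation:\\
The expressive power of virtual examples under the cross-entropy loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Data augmentation (DA) is usually analyzed as a regularizer. For linear models with the squared loss this view is exact: an augmentation acts only through its mean and covariance. We show that under the cross-entropy loss DA is universal. For every learning rule on a finite domain that treats the two labels symmetrically, there is an augmentation under which Gaussian-kernel logistic regression returns that rule's classifier on every training set containing both classes. The augmentation sees one input at a time, never sees a label, and uses three blank input coordinates. If the rule fits its training data, the augmentation can leave each input unchanged with probability arbitrarily close to one. Consequently, DA lets a fixed kernel machine learn any concept class with nearly optimal sample complexity. For linear models, the augmentation can also have exactly the mean and covariance of noise injection or random masking. Universality does not rely on exponential precision: polynomial-time learners of linear classifiers are reproduced by augmented SGD with quasi-polynomial overhead. Finally, the gap between the two losses appears for ordinary random masks, which reduce the number of real examples needed by a degree-$k$ kernel machine from order $d^k$ to order $\log d$.
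\end{abstract}

\section{Introduction}

Data augmentation (DA) replaces a training input by a randomly transformed copy and keeps its label. It can be changed without touching the model, the loss or the optimizer, and much practical effort goes into its design. Successful augmentations such as masking move inputs far from the data distribution, so invariance alone does not explain them.

Lin, Kaushik, Dyer and Muthukumar \cite{lin} gave a general account for linear models trained with the squared loss. There, an augmentation contributes a quadratic penalty, and its effect on generalization can be read from a modified spectrum. They proposed this framework as a basis for designing augmentations and left several questions open. Does the picture extend to kernel methods? Does the cross-entropy loss behave like the squared loss, as they expected? Can DA reproduce effects such as sparsity and variable selection? All three are parts of one question:
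\begin{center}
\emph{Which learning rules can be obtained by changing only the augmentation?}
\end{center}

One might expect a small class. The training problem is convex and its features are fixed. The augmentation is chosen before the data arrive, and it can neither read a label nor compare two examples. With the squared loss the class is indeed small, since the predictor is linear in the labels.

We prove that with the cross-entropy loss the class contains essentially \emph{all} learning rules, provided the input space has a few coordinates to spare. The reason is that a virtual example behaves like a neuron. It reads the predictor at one point, passes the value through a sigmoid, and feeds the result back into the predictor. A suitable set of virtual examples therefore evaluates a network whose input is the training set and whose output is the classifier.

\subsection{Main contributions}
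\begin{itemize}
\item In Section~\ref{sec:kernel} we show that an input-space augmentation makes Gaussian-kernel logistic regression reproduce any learning rule (Theorem~\ref{thm:kernel}). Thus no sample complexity lower bound that is specific to kernel methods holds for all augmentations (Corollary~\ref{cor:pac}).
\item In Section~\ref{sec:linear} we treat unregularized linear models. Any interpolating rule that ignores two coordinates is realized by an unbiased augmentation with any prescribed positive definite covariance operator (Theorem~\ref{thm:linear}). The two quantities that determine the squared-loss estimator leave the cross-entropy estimator essentially free.
\item In Section~\ref{sec:efficient} we give a stable version. A rule computed by a circuit of size $s$, of any depth, is recovered from every approximate minimizer of a logistic regression problem whose size and required inverse accuracy are $\exp(O(\log^2 s))$ (Theorem~\ref{thm:efficient}).
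\item In Section~\ref{sec:mask} we show that random masking performs variable selection under the cross-entropy loss, with nearly optimal numbers of both real and virtual examples (Theorem~\ref{thm:mask}).
\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for a Euclidean or Hilbert norm, $e_j$ for the coordinate vectors, and $u_\pm=\max(\pm u,0)$. A reproducing kernel Hilbert space (RKHS) $\cH$ has kernel $K$ and sections $k_z=K(\cdot,z)$. For $T\subseteq[d]$, let $\chi_T(z)=\prod_{j\in T}z_j$. The probability of error of $f$ against a target $h$ is $\mathrm{POE}(f)=\PP_x(f(x)h(x)\le0)$.

\section{Related Work}

\subsection{Data augmentation}
\paragraph{DA as regularization:} The link between noise injection and Tikhonov regularization goes back to \cite{bishop}. Second-order expansions extend it approximately to other losses \cite{wager,dao}, and \cite{lin} derive generalization bounds from the exact squared-loss identity. Precise asymptotics are known for random feature regression with general augmentations \cite{morisset} and for logistic regression with dependent copies \cite{mallory}. In \cite{huang,mallory}, ``universality'' means that augmented data can be replaced by surrogates with the same first two moments. Theorem~\ref{thm:linear} shows that a description by two moments cannot cover all augmentations.

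\paragraph{Provable benefits of DA:} Symmetries of the task reduce variance \cite{chen} and save samples for kernel machines \cite{mei}. For linear classifiers with non-quadratic losses, input dropout is known to differ from norm penalties \cite{helmbold} and to improve rates in a topic model \cite{altitude}. These works analyze particular augmentations, whereas we ask what the set of all augmentations can do.

\paragraph{Steering a learner to a known target:} Machine teaching \cite{teaching} builds a training set that yields one given predictor. Similarly, \cite{feigin} build augmentations for which kernel self-supervised learning yields one given representation. Our augmentation does not know the target. It must produce the right predictor for every training set at once.

\subsection{Simulation results and kernel lower bounds}
\paragraph{Universality of gradient training:} The closest results in spirit are \cite{abbesandon,akmss}, in which gradient descent on a specially designed network emulates efficient learning algorithms. Online gradient descent on a designed sequence of examples can also perform general computation \cite{crw}. These simulations take place along the optimization trajectory. Ours use standard convex models and are properties of the minimizer, so they do not depend on the optimizer.

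\paragraph{Ideas that we borrow:} The additive encoding of a set is from \cite{zaheer}, and identity~\eqref{eq:factor} is the loss factorization of \cite{patrini}. Evaluating a feedforward network by minimizing an energy with weak feedback appears in \cite{xie}. Encoding gates by linear inequalities is classical \cite{dobkin}. To control its errors we use low-degree extensions and restrictions to curves, as in interactive proofs \cite{fortnowlund,gkr}. Proposition~\ref{prop:dim} is the usual dimension argument against kernel methods \cite{warmuth,kamath}.

\section{Problem Setup}

\subsection{Empirical risk minimization with data augmentation}
A sample is a list $S=((x_i,y_i))_{i\le n}$ with inputs in a finite set $\cX$ of vectors and labels in $\{\pm1\}$. An \emph{augmentation} assigns to each $x\in\cX$ the law of a random vector $g(x)$. Following \cite{lin}, augmented empirical risk minimization (aERM) minimizes
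\begin{equation}\label{eq:aerm}
L_S(f)=\frac1n\sum_{i=1}^n\E_g\,\ell\big(y_if(g(x_i))\big)+\frac\lambda2\|f\|^2
\end{equation}
over an RKHS. Unless stated otherwise, $\ell(u)=\log(1+e^{-u})$ is the cross-entropy loss. A \emph{blank coordinate} is an extra input coordinate that equals zero on all real data, like a padding pixel. Augmented inputs may be nonzero there.

\begin{definition}[\textbf{Learning rule}]
Let $\cS$ be a finite family of samples, in none of which an input carries both labels. A learning rule maps each $S\in\cS$ to a real-valued predictor $A(S)$. It depends only on the set of labeled inputs in $S$, and it changes sign when all labels are flipped. It is \emph{interpolating} if $y_iA(S)(x_i)>0$ for all $S$ and $i$.
\end{definition}

The sign symmetry is necessary, because flipping the labels in~\eqref{eq:aerm} flips its minimizer. Any map can be given this symmetry by running it on one sample from each flipped pair and negating its output on the other.

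\subsection{What the squared loss cannot do}
Let $\mathrm{corr}(f,h)$ be the cosine of the angle between $f$ and $h$ in $L^2$ of the uniform measure on $\{\pm1\}^d$, taken to be zero if $f=0$.

\begin{proposition}[\textbf{Dimension bounds}]\label{prop:dim}
Let the $x_i$ be i.i.d.\ uniform on $\{\pm1\}^d$, let $T$ be drawn independently and uniformly from a family $\mathcal T$ of subsets of $[d]$, and let $y_i=\chi_T(x_i)$, possibly with independent label flips. Let $\hat f$ be the minimum-norm aERM solution for any kernel and any augmentation, on-the-fly or pre-computed. For the squared loss put $D=n$. For a general loss let $D$ bound the number of distinct points at which the objective evaluates $f$. Then
\[
\E\,\mathrm{corr}(\hat f,\chi_T)^2\le D/|\mathcal T|.
\]
If $\hat f$ always has degree at most $k$, then $\PP\big(\mathrm{POE}(\hat f)\le e^{-2k}/16\big)\le4e^{2k}D/|\mathcal T|$.
\end{proposition}

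With the squared loss, this bound counts real examples, whatever the augmentation. With other losses it counts virtual examples. Our results exploit the difference.

\subsection{A virtual example is a neuron}
Let $c(u)=\log\cosh(u/2)$. For $y=\pm1$,
\begin{equation}\label{eq:factor}
\ell(yu)=\log2+c(u)-\tfrac12yu,\qquad 0<c''\le\tfrac14,\qquad 0\le\tfrac12|u|-c(u)\le\log2 .
\end{equation}
Suppose that $g(x)$ equals a fixed point $z$ with probability $w$, regardless of $x$, and let $\bar y$ be the mean label. This point adds
\[
\tfrac w2\big(\tanh(f(z)/2)-\bar y\big)\,k_z
\]
to the gradient of $L_S$. It is a neuron with input $f(z)$, activation $\tanh$ and output vector $k_z$. Under the squared loss the activation would be linear.

Our constructions use two further kinds of points. \emph{Code points} come in close pairs, and the input $x$ biases the choice within a pair. They write an additive summary of the sample into the derivatives of $f$ along the blank coordinates, where the neurons read it. \emph{Anchors} are shown so often that they fix the value of $f$. They allow a neuron to act on the real inputs with either sign, although the Gaussian kernel is positive.

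\section{Main Results}

\subsection{Kernel machines}\label{sec:kernel}
Let $\cX\subset\R^d$, add three blank coordinates, and let $K(z,z')=\exp(-\|z-z'\|^2/2)$ on $\R^3\times\R^d$. Other bandwidths follow by rescaling $\cX$. The set $\cX$ contains the test inputs as well as the training inputs.

\begin{theorem}[\textbf{Universality of DA}]\label{thm:kernel}
Let $A:\cS\to\R^{\cX}$ be a learning rule, where every sample in $\cS$ contains both labels. For all sufficiently small $\lambda>0$ there are a finitely supported augmentation $g_\lambda$ and a number $\kappa_\lambda>0$, neither depending on $S$, such that the minimizer $\hat f_{S,\lambda}$ of~\eqref{eq:aerm} satisfies
\[
\lim_{\lambda\to0}\ \max_{S\in\cS}\ \max_{x\in\cX}\ \big|\hat f_{S,\lambda}(x)/\kappa_\lambda-A(S)(x)\big|=0 .
\]
If $A$ is interpolating, then for any $\delta\in(0,1)$ we may also require that $\PP(g_\lambda(x)=x)\ge1-\delta$ for every $x\in\cX$.
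\end{theorem}

The proof is in Appendix~\ref{app:universal}. If $A$ outputs $\pm1$-valued classifiers, then for small $\lambda$ we get the exact identity $\sgn\hat f_{S,\lambda}=A(S)$ on all of $\cX$, for all $S\in\cS$. The rule could be a decision tree learner, a deep network trained from a fixed seed, or a search for the shortest consistent program.

\subsection{Linear models with a prescribed mean and covariance}\label{sec:linear}
We now take $\cX\subset\R^p$, $f(z)=\ip\theta z$ and $\lambda=0$, as in \cite{lin}. No blank coordinates are needed, but the rule must leave two coordinates unused.

\begin{theorem}[\textbf{Two moments do not determine the classifier}]\label{thm:linear}
Let $A:\cS\to\R^p$ be an interpolating learning rule whose outputs vanish in the first two coordinates. Let $C(x)\succ0$ be any $p\times p$ matrices and let $\delta\in(0,1)$. There are a finitely supported augmentation and a number $\kappa>0$ such that:
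\begin{enumerate}
\item $\E g(x)=x$, $\ \mathrm{Cov}(g(x))=C(x)$ and $\PP(\|g(x)-x\|\le\delta)\ge1-\delta$ for every $x\in\cX$;
\item for every $S\in\cS$, the objective~\eqref{eq:aerm} has a unique minimizer $\hat\theta_S$, and $\|\hat\theta_S/\kappa-A(S)\|\le\delta$.
\end{enumerate}
\end{theorem}

The proof is also in Appendix~\ref{app:universal}. With $C(x)=\sigma^2I$, this augmentation gives exactly ridge regression under the squared loss. With $C(x)$ proportional to $\mathrm{diag}(x_j^2)$, for inputs with no zero entries, it gives exactly the random mask estimator of \cite{lin}. Under the cross-entropy loss it gives $A$. Without DA, the two losses produce the same classifier in sufficiently overparameterized models \cite{muthukumar}. Theorem~\ref{thm:linear} rules out an extension of that equivalence to all augmentations, even unbiased ones of arbitrarily small variance.

\subsection{Efficient and stable simulation}\label{sec:efficient}
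The preceding constructions compress a whole sample into two real numbers. They may need exponentially many virtual examples and exponential accuracy. Both can be avoided when the rule is efficient and more blank coordinates are available. We write $\theta^{\rm data}$ for the weights on the non-blank coordinates, which alone determine predictions on real inputs.

\begin{theorem}[\textbf{Stable universality}]\label{thm:efficient}
Let $n$ be odd, and let $\cS$ consist of all samples of size $n$ from $\{\pm1\}^d$ in which no input carries both labels. Let $A:\cS\to[-1,1]^d$ be a learning rule whose output is computed in binary by a Boolean circuit of size $s\ge\max(nd,2)$. For every $\delta\in(0,1)$ there are numbers
\[
0<\Gamma\le Q\le\exp(O(\log^2s))\,\delta^{-O(1)}
\]
and an augmentation for the unregularized linear model with at most $Q$ blank coordinates, such that:
\begin{enumerate}
\item $g(x)=x$ with probability at least $1-\delta$, otherwise $g(x)$ is one of at most $Q$ fixed vectors, and always $\|g(x)\|\le Q$;
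\item for every $S\in\cS$ there are $\kappa_S>0$ and $\theta_S^*$ with $\|\theta_S^*\|\le Q$ for which
\begin{equation}\label{eq:stable}
\big\|\theta^{\rm data}/\kappa_S-A(S)\big\|_\infty\le\delta+\Gamma\,\big(L_S(\theta)-L_S(\theta_S^*)\big)\qquad\text{for every }\theta .
\end{equation}
\end{enumerate}
\end{theorem}

Every optimizer that comes within $\delta/Q$ of the optimal loss therefore reproduces $A$ to accuracy $2\delta$. In particular, run augmented SGD from zero for $T$ steps of size $T^{-1/2}$, drawing a random training example and a fresh copy at each step. The standard bound for convex Lipschitz losses \cite[Chapter 14]{ssbd} gives $\E L_S(\bar\theta)-L_S(\theta_S^*)\le Q^2/\sqrt T$ for the averaged iterate. The expected error in~\eqref{eq:stable} is then at most $2\delta$ once $T\ge Q^6/\delta^2$.

The main difficulty is depth. In the usual convex encoding of a circuit, the error can double at every gate. In Appendix~\ref{app:efficient} we keep the state of the computation in an error-correcting code, so that each gate multiplies the error by only $1+O(1/s)$.

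\section{Case Studies}

\subsection{Learning any concept class with a Gaussian kernel}
\begin{corollary}[\textbf{Nearly optimal sample complexity}]\label{cor:pac}
Let $\mathcal C\subseteq\{\pm1\}^{\cX}$ have VC dimension $v\ge1$, let $\varepsilon,\delta\in(0,1/2)$, and let $n\ge C(v\log(1/\varepsilon)+\log(1/\delta))/\varepsilon$ for a universal constant $C$. In the setting of Theorem~\ref{thm:kernel}, there are $\lambda>0$ and an augmentation with $\PP(g(x)\ne x)\le\delta$ such that the following holds. For every input distribution and every target in $\mathcal C$, aERM on $n$ i.i.d.\ examples has $\mathrm{POE}\le\varepsilon$ with probability at least $1-\delta$.
\end{corollary}

For the class of all parities on $\{\pm1\}^d$, the kernel machine thus needs $O(d)$ real examples. With the squared loss, Proposition~\ref{prop:dim} shows that every kernel and every augmentation need $\Omega(2^d)$ real examples to reach constant correlation with the target. It also shows that Theorem~\ref{thm:kernel} must use exponentially many virtual examples in this case.

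\subsection{Random masking}\label{sec:mask}
The gap between the losses does not require an engineered augmentation. Let $x$ be uniform on $\{\pm1\}^d$, with $d\ge2$. Let $h$ be a Boolean function of degree at most $k$, for example a function of $k$ unknown coordinates or a decision tree of depth $k$. The label is $h(x)$, flipped independently with probability $\nu\in(0,1/2)$. The model is $f_\theta(z)=\sum_{|T|\le k}\theta_T\chi_T(z)$, with no blank coordinates and no explicit penalty.

We use the unbiased random mask of \cite{lin}. Each coordinate is independently kept and divided by $q=m/d$ with probability $q$, and is set to zero otherwise. Here $m\in[1,d]$ is the expected number of visible coordinates. Given $M$ independent masked copies $z_{ij}$ of each $x_i$, we minimize
\begin{equation}\label{eq:mask}
\hat L(\theta)=\frac{1-\alpha}n\sum_{i}\ell\big(y_if_\theta(x_i)\big)+\frac\alpha{nM}\sum_{i,j}\ell\big(y_if_\theta(z_{ij})\big).
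\end{equation}
For $M=\infty$ the average over $j$ is an expectation. This is on-the-fly masking applied with probability $\alpha$.

\begin{theorem}[\textbf{Masking performs variable selection}]\label{thm:mask}
For every $k\ge1$, $\nu\in(0,1/2)$ and $\varepsilon\in(0,1)$ there are $\alpha\in(0,1/2]$ and $C$, depending only on $k,\nu,\varepsilon$, with the following property. If
\[
n\ge C\,m^k\log d\qquad\text{and}\qquad nM\ge C\,d^k\log d,
\]
then with probability at least $1-\varepsilon$ the objective~\eqref{eq:mask} attains its minimum, and every minimizer has $\mathrm{POE}\le\varepsilon$.
\end{theorem}

The proof, in Appendix~\ref{app:mask}, shows that the masked loss dominates a multiple of $\|\theta\|_1$. For bounded $m$, the theorem needs $O(\log d)$ real examples. This order is optimal, since the labels must identify one of $\binom dk$ parities. For small $\varepsilon$, Proposition~\ref{prop:dim} shows that $\Omega(d^k)$ examples in total are necessary for any loss, and that $\Omega(d^k)$ \emph{real} examples are necessary for the squared loss. Up to a logarithm, masked copies therefore replace fresh examples one for one under the cross-entropy loss. The case $k=1$ is the 1-sparse classification problem of \cite{lin} with Rademacher features.

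\section{The good, the bad and the ugly sides of universality}

\paragraph{The good:} Fixed features are not a statistical barrier once DA is allowed. Augmentation alone can supply any symmetric inductive bias, and heavy masks already supply sparsity. This answers the question of \cite{lin} about variable selection.

\paragraph{The bad:} The barrier becomes computational. By Proposition~\ref{prop:dim}, the real examples that are saved must be replaced by virtual ones, and under the squared loss they cannot be saved at all.

\paragraph{The ugly:} Rare copies can decide the classifier. An augmentation may be unbiased, have tiny variance and almost always return nearly the original input, yet select any interpolating rule on the remaining coordinates. A useful theory of DA under the cross-entropy loss has to restrict more than these properties.

\section{Conclusions and Future Work}
Under the cross-entropy loss, designing an augmentation is as expressive as designing a learning algorithm. The spectral description of DA is therefore specific to the squared loss or to restricted families of augmentations.

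Our universal augmentations are existence results. They show the same artificial points with both labels, and we do not propose them for practice. It remains open which rules are reachable by augmentations that preserve the label of every target in a given class. We also do not know whether the overhead in Theorem~\ref{thm:efficient} can be made polynomial.

\appendix

\section{General Auxiliary Lemmas}
We use the following consequence of hypercontractivity \cite[Theorem 9.22]{odonnell}. For $x$ uniform on $\{\pm1\}^d$ and $f$ of degree at most $k$,
\begin{equation}\label{eq:hyper}
\E|f(x)|\ge e^{-k}\,(\E f(x)^2)^{1/2}.
\end{equation}

\begin{lemma}[\textbf{A learning rule is a network of sign neurons}]\label{lem:net}
Let $A$ be a learning rule with values in a real vector space $W$. For each $S\in\cS$, let $m_S\in\R^{\cX}$ be positive on the positive examples of $S$, negative on its negative examples, and zero elsewhere. There are a map $a:\cX\to[-1,1]^2$, finitely many unit vectors $\omega_j\in\R^2$ and vectors $h_j\in W$ such that, with $t_S=\sum_xm_S(x)a(x)$, every $\ip{t_S}{\omega_j}$ is nonzero and
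\[
A(S)=\sum_j\sgn\ip{t_S}{\omega_j}\,h_j\qquad\text{for all }S\in\cS .
\]
\end{lemma}
\begin{proof}
If $m_{S'}=\gamma m_S$, then the labeled sets are equal or flipped according to the sign of $\gamma$, so $A(S')=\sgn(\gamma)A(S)$. It therefore suffices to treat representatives $S_1,\dots,S_J$ whose vectors $m_S$ are pairwise non-parallel.

Each $\|t_{S_i}\|^2$, and each $\det(t_{S_i},t_{S_{i'}})$ with $i\ne i'$, is a nonzero polynomial in the values of $a$. Choose $a$ so that none of them vanishes. The functions $\omega\mapsto\sgn\ip{t_{S_i}}\omega$ on the circle then jump at disjoint pairs of points. Hence they are linearly independent on the complement of these points. That complement therefore contains $\omega_1,\dots,\omega_J$ for which the matrix $(\sgn\ip{t_{S_i}}{\omega_j})_{ij}$ is invertible. Solving the linear system gives the $h_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
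Condition on the inputs and on any pre-computed copies; these are independent of $T$. For the squared loss, the minimum-norm solution of the normal equations is linear in $y\in\R^n$. For any loss, projecting $f$ onto the span of the $k_z$ at the evaluation points preserves the loss and does not increase the norm. In both cases $\hat f$ lies in a space of dimension at most $D$ that does not depend on $T$.

Let $P$ be the $L^2$ projection onto the restriction of this space to the cube. The parities are orthonormal, so $\sum_T\|P\chi_T\|_{L^2}^2\le D$. Since $\mathrm{corr}(\hat f,\chi_T)^2\le\|P\chi_T\|_{L^2}^2$, the first claim follows. For the second, Cauchy--Schwarz and~\eqref{eq:hyper} give
\[
\E_x[\hat f\chi_T]\ge\E_x|\hat f|-2\|\hat f\|_{L^2}\sqrt{\mathrm{POE}}\ge\big(e^{-k}-2\sqrt{\mathrm{POE}}\big)\|\hat f\|_{L^2}.
\]
Thus $\mathrm{POE}\le e^{-2k}/16$ forces $\mathrm{corr}\ge e^{-k}/2$, and Markov's inequality applies.
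\end{proof}

\section{Proofs of Universality Results}\label{app:universal}
In both theorems a parameter $\Lambda$ tends to infinity after all other choices are made. Since $\cS$ is finite, it suffices to prove convergence for each $S$.

\subsection{Proof of Theorem~\ref{thm:kernel}}
Write points as $z=(u,h,x)\in\R^2\times\R\times\R^d$, and identify a real input $x$ with $(0,0,x)$. If no $\delta$ is prescribed, take $\delta=1/2$.

\paragraph{Step 1: anchors.} For $x\in\cX$ let $o_x=(0,1,x)$, and let $\cH_0$ be the subspace of functions that vanish at all these anchors. For $z=(u,h,x)$ with $x\in\cX$, the projection of $k_z$ onto $\cH_0$ is
\[
k_z^0=k_z-e^{-(\|u\|^2+(h-1)^2)/2}\,k_{o_x}.
\]
Indeed, this function vanishes at every anchor by the product form of $K$, and $k_{o_x}\perp\cH_0$. At a real input $x'$,
\begin{equation}\label{eq:k0}
k_z^0(x')=e^{-(\|u\|^2+h^2)/2}\,(1-e^{h-1})\,K(x',x).
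\end{equation}
For $\|u\|=1$, this equals $\gamma_0K(x',x)$ when $h=0$ and $-\gamma_2K(x',x)$ when $h=2$, where $\gamma_0,\gamma_2$ are positive constants.

\paragraph{Step 2: neurons.} Both labels occur, so $|\bar y|<1$. Apply Lemma~\ref{lem:net} with $m_S(x)=\frac1n\sum_{i:x_i=x}(y_i-\bar y)$, which gives $t_S=\frac1n\sum_i(y_i-\bar y)a(x_i)$. The Gaussian Gram matrix of $\cX$ is invertible, so each $h_j$ is a combination of the functions $K(\cdot,x)$, $x\in\cX$. Relabel the resulting terms, and negate $\omega_j$ in those with a negative coefficient. This gives
\[
A(S)=\sum_jb_j\sgn\ip{t_S}{\omega_j}\,K(\cdot,\xi_j)\quad\text{on }\cX,\qquad b_j>0,\ \xi_j\in\cX .
\]
For each $j$ introduce two neurons: the point $z=(-\omega_j,0,\xi_j)$ with weight $w_z=\epsilon b_j/(2\gamma_0)$, and the point $z=(\omega_j,2,\xi_j)$ with weight $w_z=\epsilon b_j/(2\gamma_2)$. Sums over $z$ below run over this list.

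Fix one anchor $o$, and define $F_S(z)=\ip{t_S}uK(o,z)$ for $z=(u,h,x)$. This element of $\cH$ represents the derivative at $o$ in the direction $(t_S,0,0)$. It vanishes at all anchors and all real inputs, and at no neuron. Put
\begin{align*}
J(\phi)&=\tfrac12\|\phi\|^2-\ip{F_S}\phi+\sum_zw_z\big(|\phi(z)|-\bar y\phi(z)\big),\\
\phi_S&=F_S-\sum_zw_z\big(\sgn F_S(z)-\bar y\big)k_z^0\ \in\cH_0 .
\end{align*}
Fix $\epsilon>0$ so small that $\sgn\phi_S(z)=\sgn F_S(z)$ for all neurons and all $S$. Then $J$ is differentiable at $\phi_S$, and its gradient there is orthogonal to $\cH_0$. Strong convexity gives
\begin{equation}\label{eq:strong}
J(\phi)\ge J(\phi_S)+\tfrac12\|\phi-\phi_S\|^2\qquad(\phi\in\cH_0).
\end{equation}
Let $s_j=\sgn\ip{t_S}{\omega_j}$. By~\eqref{eq:k0}, the $j$th pair of neurons contributes $\frac{\epsilon b_j}2[(s_j+\bar y)+(s_j-\bar y)]K(\cdot,\xi_j)$ to $\phi_S$ on $\cX$. Hence
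\begin{equation}\label{eq:out}
\phi_S=\epsilon A(S)\quad\text{on }\cX .
\end{equation}

\paragraph{Step 3: the augmentation.} Let $\Lambda=\lambda^{-1/4}$ and $\eta=16/(\delta\Lambda^3)$. Given $x$, the augmentation outputs
\begin{itemize}
\item the code point $o\pm\eta e_l$ with probability $\frac\delta{16}(1\pm a_l(x))$, for $l=1,2$;
\item each anchor with probability $\delta/(4|\cX|)$;
\item each neuron $z$ with probability $2w_z/\Lambda^3$;
\item with the remaining probability, $x$ itself if $A$ is interpolating, and $o$ otherwise.
\end{itemize}
None of this depends on $S$. For large $\Lambda$ the remaining probability is at least $1-\delta$.

\paragraph{Step 4: the rescaled objective.} Let $\psi(v)$ be $c(v)-\bar yv/2$ minus its minimum value. Since $|\bar y|<1$, the minimum is attained at a unique $v_0$. By~\eqref{eq:factor},
\[
0\le\psi(v)\le\tfrac18(v-v_0)^2,\qquad\psi(v)=\tfrac12(|v|-\bar yv)+O(1).
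\]
Up to an additive constant, a point $z$ output with probability $w$ regardless of $x$ contributes $w\psi(f(z))$ to $L_S$. Let $\bar a=\frac1n\sum_ia(x_i)$. Again up to a constant, the code point $z=o\pm\eta e_l$ contributes
\[
\tfrac\delta{16}\big[(1\pm\bar a_l)\,\psi(f(z))\mp\tfrac12t_{S,l}f(z)\big].
\]
Substitute $f=\Lambda\phi$. The map $z\mapsto k_z$ is smooth, so $\sum_lt_{S,l}(k_{o+\eta e_l}-k_{o-\eta e_l})/(2\eta)\to F_S$ in $\cH$. With our choice of $\eta$,
\begin{equation}\label{eq:rescale}
\Lambda^2L_S(\Lambda\phi)=\mathrm{const}+J(\phi)+P_\Lambda(\phi)+o(1)(1+\|\phi\|),
\end{equation}
uniformly in $\phi$. Here $P_\Lambda$ is a sum of nonnegative terms: $\Lambda^2$ times the $\psi$-terms of the code points and anchors, and $\Lambda^2$ times the loss on the unchanged inputs.

\paragraph{Step 5: convergence.} Choose $\zeta\in\cH$ equal to $1$ at every anchor, and let $\tilde\phi=\phi_S+v_0\zeta/\Lambda$. Then $\Lambda\tilde\phi$ equals $v_0$ at the anchors and $v_0+O(\Lambda\eta)$ at the code points. These points contribute $O(\Lambda^4\eta^2)=O(\Lambda^{-2})$ to $P_\Lambda(\tilde\phi)$. Unchanged inputs occur only when $A$ is interpolating, and then~\eqref{eq:out} shows that they contribute $\Lambda^2e^{-\Omega(\Lambda)}$. So $P_\Lambda(\tilde\phi)\to0$ and $J(\tilde\phi)\to J(\phi_S)$.

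Let $\hat\phi=\hat f_{S,\lambda}/\Lambda$. Comparing it with $\tilde\phi$ in~\eqref{eq:rescale} yields
\[
J(\hat\phi)+P_\Lambda(\hat\phi)\le J(\phi_S)+o(1)(1+\|\hat\phi\|).
\]
Since $J$ grows quadratically, both $\|\hat\phi\|$ and $P_\Lambda(\hat\phi)$ stay bounded. Therefore $\psi(\Lambda\hat\phi(o_x))\to0$, and so $\hat\phi(o_x)\to0$ for each anchor. The projection $\phi'$ of $\hat\phi$ onto $\cH_0$ thus satisfies $\|\phi'-\hat\phi\|\to0$. As $J$ is Lipschitz on bounded sets, $J(\phi')\le J(\phi_S)+o(1)$, and~\eqref{eq:strong} gives $\hat\phi\to\phi_S$ in $\cH$. By~\eqref{eq:out}, the theorem holds with $\kappa_\lambda=\epsilon\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}
Apply Lemma~\ref{lem:net} with $m_S(x)=\frac1n\sum_{i:x_i=x}y_i$, taking $W$ to be the vectors whose first two coordinates vanish. Regard $t_S$ and $\omega_j$ as vectors in $\R^p$ supported on those two coordinates. Put $z_j=\omega_j-h_j$ and
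\[
J(\phi)=\tfrac12\|\phi\|^2-\ip{t_S}\phi+\epsilon\sum_j|\ip\phi{z_j}|,\qquad
\phi_S=t_S-\epsilon\sum_j\sgn\ip{t_S}{\omega_j}\,z_j .
\]
Fix $\epsilon>0$ so small that $\sgn\ip{\phi_S}{z_j}=\sgn\ip{t_S}{\omega_j}$ for all $S$ and $j$. Then $\phi_S$ is the unique minimizer of $J$. Its last $p-2$ coordinates agree with $\epsilon A(S)$.

Let $D=\mathrm{diag}(D_0,D_0,1,\dots,1)$. Choose $D_0$ so large that, for every $S$, the vector $D^{-1}\phi_S/\epsilon$ is within $\delta/2$ of $A(S)$ and strictly separates $S$. Choose $\beta\in(0,\delta/4)$ so small that, for all $x\in\cX$,
\[
C(x)-\tfrac{2\beta}{1-2\beta}xx^\top\succ0\qquad\text{and}\qquad\tfrac{2\beta}{1-2\beta}\|x\|<\delta .
\]
Given $x$, the augmentation outputs the following vectors, where each listed probability applies to one choice of sign and index.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
& output & probability\\\hline
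(a) & $\pm4\beta^{-1}\Lambda^{-3}De_l$, $\ l=1,2$ & $\frac\beta4(1\pm a_l(x))$\\
(b) & $\pm2\sqrt{p/\beta}\,\Lambda^{-2}De_l$, $\ l\le p$ & $\beta/(2p)$\\
(c) & $\pm Dz_j$ & $\epsilon\Lambda^{-3}$\\
(d) & $\pm\sqrt p\,\Lambda^4V(x)^{1/2}e_l$, $\ l\le p$ & $\Lambda^{-8}/(2p)$\\
(e) & $\tilde x$ & the remainder
\end{tabular}
\end{center}
Rows (b)--(d) have mean zero. Choose $\tilde x$ so that $\E g(x)=x$. As $\Lambda\to\infty$, the remainder tends to $1-2\beta$ and $\tilde x\to x/(1-2\beta)$.

Row (d) adds exactly $V(x)$ to the second moment. Choose $V(x)$ so that the total second moment is $C(x)+xx^\top$. The contributions of rows (a)--(c) tend to zero, so $V(x)\to C(x)-\frac{2\beta}{1-2\beta}xx^\top\succ0$. For large $\Lambda$ the augmentation is therefore well defined and satisfies the first claim.

Substitute $\theta=\Lambda D^{-1}\phi$, multiply $L_S$ by $\Lambda^2$, and drop the constants $\log2$ of~\eqref{eq:factor} in rows (a)--(c). The following limits are uniform on a small closed ball around $\phi_S$.
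\begin{itemize}
\item Row (a) gives $-\ip{t_S}\phi+O(\Lambda^{-2})$.
\item Row (b) tends to $\frac12\|\phi\|^2$, because $c(u)=u^2/8+O(u^4)$.
\item Row (c) tends to $\epsilon\sum_j|\ip\phi{z_j}|$.
\item Row (d) gives $O(\Lambda^2\cdot\Lambda^{-8}\cdot\Lambda^5)=O(\Lambda^{-1})$.
\item Row (e) gives $\Lambda^2e^{-\Omega(\Lambda)}$, by strict separation.
\end{itemize}
So the rescaled objective converges to $J$ uniformly on the ball. It is strictly convex on $\R^p$ because of row (b). Hence, for large $\Lambda$, it has a unique global minimizer, and this minimizer tends to $\phi_S$. The second claim follows with $\kappa=\epsilon\Lambda$. \qed

\subsection{Proof of Corollary~\ref{cor:pac}}
Let $\mathcal C'$ consist of $\mathcal C$, $-\mathcal C$ and the two constant classifiers. Its VC dimension is $O(v)$. Let $\cS$ be the samples of size $n$ that contain both labels and are consistent with some member of $\mathcal C'$. Choose a consistent member for one labeled set in each flipped pair, and its negative for the other. This defines an interpolating rule, and Theorem~\ref{thm:kernel} reproduces its classifiers exactly for small $\lambda$.

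If all labels equal $y$, the stationarity equation writes $y\hat f$ as a positive combination of Gaussian kernel sections, so $\sgn\hat f\equiv y$. In every case aERM returns a member of $\mathcal C'$ that is consistent with the sample. By \cite{blumer}, at the stated sample size, with probability at least $1-\delta$ all such classifiers have error at most $\varepsilon$. \qed

\section{Proof of Stable Universality}\label{app:efficient}

\subsection{Circuits as sums of absolute values}
\begin{lemma}[\textbf{A well-conditioned encoding}]\label{lem:circuit}
Under the assumptions of Theorem~\ref{thm:efficient}, there are an integer $N$ with $n\le N\le\exp(O(\log^2s))$, a map $a:\{\pm1\}^d\to\mathbb Z^r$ with $a_1\equiv1$, and a function
\[
\Psi(\tau,v,u)=\sum_{j=1}^N|\ip{z_j}{(\tau,v,u)}|\qquad\text{on }\R^r\times\R^{r'}\times\R^d
\]
with the following properties. The dimension $r+r'+d$ and the absolute values of all entries of $a$ and of the $z_j$ are at most $N$. For $S\in\cS$, let $T=\sum_iy_ia(x_i)$ and $u^*=|T_1|A(S)$. Then there is $v^*$ with $\|v^*\|_\infty\le n$ such that
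\begin{equation}\label{eq:sharp}
\Psi(T,v,u)-\Psi(T,v^*,u^*)\ge\|u-u^*\|_\infty\qquad\text{for all }v,u .
\end{equation}
\end{lemma}
\begin{proof}
Since $n$ is odd, $1\le|T_1|\le n$. Put $\tau=T/T_1$, and let $S^+$ be $S$ with its labels multiplied by $\sgn T_1$. Then $u^*=T_1A(S^+)$. The function $\Psi$ is even and positively homogeneous. It therefore suffices to prove~\eqref{eq:sharp} with $T$ replaced by $\tau$, with $u^*$ replaced by $A(S^+)$, and with a $\{0,1\}$-valued $v^*$. As $\tau_1=1$, we may use affine functions inside the absolute values.

\emph{Step 1: the statistics.} Take a prime $q$ with $2n^2<q\le4n^2$, and view $\{\pm1\}^d$ as a subset of $\F_{q^d}$ through a basis over $\F_q$. After its first entry, let $a(x)$ list the coordinates of $x^0,\dots,x^{2n-1}$ as integers in $[0,q)$. Let $n_S(x)=\sum_{i:x_i=x}y_i$. Modulo $q$, the vector $T$ contains the power sums $\sum_xn_S(x)x^j$ for $j<2n$. Reed--Solomon syndrome decoding recovers an $n$-sparse vector from these sums in deterministic time $\mathrm{poly}(n,d,q)$ \cite{berlekamp,berlekamp2}.

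The ratio $\tau$ already determines $S^+$ up to order. Indeed, suppose that $S'$ has statistic $T'$ with the same ratio. Then $T_1'n_S-T_1n_{S'}$ is $2n$-sparse and has zero power sums, so it vanishes modulo $q$ by the Vandermonde determinant. Its entries are smaller than $q$ in absolute value, so it is zero. Both $n_S$ and $n_{S'}$ have $\ell_1$ norm $n$, whence $n_{S'}=\pm n_S$. Trying the $n$ possible values of $|T_1|$ and checking each result therefore recovers $S^+$ in polynomial time.

\emph{Step 2: reading bits.} Each $\tau_l$ is a fraction with numerator in $[-nq,nq]$ and denominator in $[1,n]$. Distinct such fractions differ by at least $n^{-2}$. For each $l$ and each such fraction $\varrho$, introduce a variable $b$ and the term
\[
|b|+|1-b|+|b-n^2(\tau_l-\varrho)| .
\]
This term is minimized at the median $b^*=\mathbf 1\{\tau_l>\varrho\}$ and exceeds its minimum by at least $|b-b^*|$. Let $\Psi_1$ be the sum of these terms.

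By Step 1, a circuit with fan-in two and $s'=\mathrm{poly}(s)$ wires maps the bits $b^*$ to output bits $o_k$ such that $A(S^+)=\sum_ko_kg_k$. Here the $g_k$ are fixed vectors with $\|g_k\|_\infty\le1$, given by the signed binary place values.

\emph{Step 3: encoding the computation.} Number the wires in topological order. Let $L=\lceil\log_2s'\rceil$, and let $\F$ be a prime field with $4s'L\le|\F|\le8s'L$. Give the wires distinct addresses $\xi_i\in\{0,1\}^L$, and let $I_i$ be the multilinear polynomial on $\F^L$ that is the indicator of $\xi_i$ on $\{0,1\}^L$. Put
\[
P_0=0,\qquad P_i=P_{i-1}+(\text{value of wire }i)\,I_i .
\]
For $1\le i\le s'$, $\xi\in\F^L$ and $\alpha\in\F$, introduce a variable $V(i,\xi,\alpha)$ with intended value $\mathbf 1\{P_i(\xi)=\alpha\}$. Let $V(0,\xi,\alpha)$ be the constant $\mathbf 1\{\alpha=0\}$. The vector $v$ consists of all variables $b$ and $V$, and $v^*$ consists of their intended values.

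If wire $i$ is an input with variable $b$, impose for all $\xi$ and $\alpha$
\begin{equation}\label{eq:input}
V(i,\xi,\alpha+I_i(\xi))\ge V(i-1,\xi,\alpha)-(1-b),\qquad V(i,\xi,\alpha)\ge V(i-1,\xi,\alpha)-b .
\end{equation}
Suppose instead that wire $i$ is a gate $G$ applied to wires $j,k<i$. For each $\xi$, let $\gamma:\F\to\F^L$ be the curve of degree at most two with $\gamma(0)=\xi$, $\gamma(1)=\xi_j$ and $\gamma(2)=\xi_k$. For every univariate polynomial $\pi$ of degree at most $2L$ with $\pi(1),\pi(2)\in\{0,1\}$, impose
\begin{equation}\label{eq:gate}
V\big(i,\xi,\pi(0)+G(\pi(1),\pi(2))I_i(\xi)\big)\ \ge\ 1-\frac1{|\F|-2L}\sum_{t\in\F}\Big(1-V\big(i-1,\gamma(t),\pi(t)\big)\Big).
\end{equation}
There are $s'|\F|^{O(L)}=\exp(O(\log^2s))$ variables and inequalities.

The intended values clearly satisfy~\eqref{eq:input}. They also satisfy~\eqref{eq:gate}. If $\pi=P_{i-1}\circ\gamma$, both sides equal $1$. Otherwise these two polynomials differ in at least $|\F|-2L$ points, and the right side lies in $[-1,0]$. In all cases the slack $\sigma$, meaning the left side minus the right side, lies in $[0,2]$ at $v^*$. Let $\Psi_2$ be the sum of $|\sigma|+|2-\sigma|$ over all inequalities. For every $v$,
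\[
E:=(\Psi_1+\Psi_2)(v)-(\Psi_1+\Psi_2)(v^*)\ \ge\ \sum|b-b^*|+\sum\sigma_- .
\]

\emph{Step 4: propagation of errors.} For an arbitrary $v$, let $\Delta_i=\max_\xi\big(1-V(i,\xi,P_i(\xi))\big)_+$, so that $\Delta_0=0$. At an input wire, use the inequality in~\eqref{eq:input} that corresponds to $b^*$, with $\alpha=P_{i-1}(\xi)$. At a gate, use~\eqref{eq:gate} with $\pi=P_{i-1}\circ\gamma$. Both give
\[
\Delta_i\le\big(1-\tfrac1{2s'}\big)^{-1}\Delta_{i-1}+E_i,
\]
where $E_i$ is the part of $\sum|b-b^*|+\sum\sigma_-$ that belongs to wire $i$. Since $(1-\frac1{2s'})^{-s'}\le2$, we obtain $\Delta_{s'}\le2E$.

\emph{Step 5: the output.} For an output wire $k$ let $V_k=V(s',\xi_k,1)$, whose intended value is $o_k$. If $o_k=0$, then $|V_k|-o_k=|V_k-o_k|$. If $o_k=1$, then $|V_k|-o_k\ge|V_k-o_k|-2\Delta_{s'}$. Define
\[
\Psi=\Big\|u-\sum_kV_kg_k\Big\|_1+\sum_k|V_k|+4s'(\Psi_1+\Psi_2).
\]
Its excess over its value at $(v^*,A(S^+))$ is at least
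\[
\Big\|u-\sum_kV_kg_k\Big\|_1+\sum_k|V_k-o_k|-2s'\Delta_{s'}+4s'E\ \ge\ \|u-A(S^+)\|_\infty .
\]
All coefficients are $\mathrm{poly}(s)$. Padding with zero vectors $z_j$ if necessary completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:efficient}}
Take the objects of Lemma~\ref{lem:circuit}, and use $r+r'$ blank coordinates. Note that $\|T\|_\infty\le N^2$, and that $\Psi$ is $N^3$-Lipschitz in $\tau$ for $\|\cdot\|_\infty$. Set
\[
\epsilon=\frac\delta{8N^3},\qquad\beta=\frac{\sqrt\epsilon}{N^3},\qquad\rho=\frac{\delta\beta^2\epsilon}{50N^4},\qquad B=\frac{16N}\delta,\qquad R=\frac{2d}\rho .
\]
Write $\theta=(\tau,v,u/R)$, and let $\bar z_j$ be $z_j$ with its last $d$ coordinates multiplied by $R$. Given $x$, the augmentation outputs
\begin{itemize}
\item $\pm\beta e_l$ with probability $\frac\delta{4r}\big(1\pm\frac12n\beta a_l(x)\big)$, for $l\le r$;
\item each of $\pm B\bar z_j$ with probability $\rho/B$;
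\item $x$ with the remaining probability, which is at least $1-\delta$.
\end{itemize}

By~\eqref{eq:factor}, up to a constant the first group contributes
\[
\frac\delta{2r}\sum_l\big[c(\beta\tau_l)-\tfrac14\beta^2T_l\tau_l\big].
\]
This is minimized at $\tau_l^*=\frac2\beta\,\mathrm{artanh}(\beta T_l/2)$. Since $|\beta T_l|\le1$, we have $|\beta\tau_l^*|\le\log3$ and $\|\tau^*-T\|_\infty\le\beta^2N^6=\epsilon$. Also $c''\ge2/25$ on $[-1-\log3,\,1+\log3]$. So each bracket exceeds its minimum by at least $\beta^2\epsilon^2/25$ at distance $\epsilon$ from $\tau_l^*$. Put $\Delta=\|\tau-\tau^*\|_\infty$. By convexity, the first group exceeds its minimum by at least
\[
\frac{\delta\beta^2\epsilon}{50r}(\Delta-\epsilon)_+\ \ge\ \rho N^3(\Delta-\epsilon).
\]

Up to a constant, the second group contributes a quantity between $\rho\Psi-2\rho N/B$ and $\rho\Psi$. The loss on the unchanged inputs depends only on $u$ and is $(d/R)$-Lipschitz for $\|\cdot\|_\infty$. Let $\theta_S^*=(\tau^*,v^*,u^*/R)$. Combining these facts with~\eqref{eq:sharp},
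\begin{align*}
\frac{L_S(\theta)-L_S(\theta_S^*)}\rho
&\ge N^3(\Delta-\epsilon)+\Big[\|u-u^*\|_\infty-N^3(\Delta+2\epsilon)-\frac{2N}B\Big]-\frac12\|u-u^*\|_\infty\\
&=\tfrac12\|u-u^*\|_\infty-\tfrac12\delta .
\end{align*}
Since $|T_1|\ge1$, this proves~\eqref{eq:stable} with $\Gamma=2/\rho$ and $\kappa_S=|T_1|/R$. The number $\Gamma$, the dimension, the number of vectors and all the norms are polynomial in $N/\delta$, which gives the bound on $Q$. \qed

\section{Proof of the Random Mask Result}\label{app:mask}
We prove Theorem~\ref{thm:mask}. Let $R$ and $\hat R$ be the population and empirical cross-entropy on unmasked inputs, and let $\hat R_{\rm m}$ be the empirical cross-entropy on masked inputs. Thus $\hat L=(1-\alpha)\hat R+\alpha\hat R_{\rm m}$. Let $(x,y,z)$ be a fresh example with a masked copy.

\paragraph{Step 1: masking induces an $\ell_1$ penalty.} If $U$ is the set of visible coordinates, then $f_\theta(z)=f_{\theta^U}(x)$, where $\theta^U_T=q^{-|T|}\mathbf 1\{T\subseteq U\}\theta_T$. In particular $\E_U\|\theta^U\|_1=\|\theta\|_1$. The vector $\theta^U$ has at most $(1+|U|)^k$ nonzero entries. By~\eqref{eq:hyper}, Cauchy--Schwarz and Jensen's inequality,
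\[
\E|f_\theta(z)|\ge e^{-k}\,\E_U\frac{\|\theta^U\|_1}{(1+|U|)^{k/2}}
=e^{-k}\sum_T|\theta_T|\,\E\big[(1+|U|)^{-k/2}\,\big|\,T\subseteq U\big]
\ge\frac{e^{-k}\|\theta\|_1}{(1+k+m)^{k/2}} .
\]
Given $(x,z)$, each label has probability at least $\nu$. With $r=e^k(1+k+m)^{k/2}/\nu$ we conclude that
\begin{equation}\label{eq:l1}
\E\,(yf_\theta(z))_-\ge\|\theta\|_1/r .
\end{equation}

\paragraph{Step 2: the penalty survives sampling.} We use a standard consequence of symmetrization, contraction and Bernstein's inequality \cite[Chapters 2 and 11]{blm}. Let $w_1,\dots,w_N\in\R^p$ be independent, with all coordinates and their second moments bounded by $b\ge1$ in absolute value. For every $1$-Lipschitz $\varphi$,
\begin{equation}\label{eq:rad}
\E\sup_{\|\theta\|_1\le\varrho}\Big|\frac1N\sum_i\big(\varphi(\ip\theta{w_i})-\E\varphi(\ip\theta{w_i})\big)\Big|
\le C_0\varrho\Big(\sqrt{\frac{b\log2p}N}+\frac{b\log2p}N\Big),
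\end{equation}
where $C_0$ is universal. In our model $\log2p=O(k\log d)$ and $r^2=O_{k,\nu}(m^k)$.

Apply~\eqref{eq:rad} to the unmasked sample with $\varphi(u)=u_-$ and $b=1$. By homogeneity and Markov's inequality, if $C$ is large then with probability at least $1-\varepsilon/4$,
\[
\frac1n\sum_i(y_if_\theta(x_i))_-\ge\E(yf_\theta(x))_--\frac{\|\theta\|_1}{4r}\qquad\text{for all }\theta .
\]
Use this inequality at $\theta^U$, average over $U$, and apply~\eqref{eq:l1}. This gives
\[
\frac1n\sum_i\E_U(y_if_{\theta^U}(x_i))_-\ge\frac{3\|\theta\|_1}{4r}\qquad\text{for all }\theta .
\]
For finite $M$, apply~\eqref{eq:rad} again, conditionally on the sample, to the $nM$ masked copies with $b=q^{-k}$. Since $r^2q^{-k}=O_{k,\nu}(d^k)$, sampling the masks costs at most another $\|\theta\|_1/(4r)$, with probability at least $1-\varepsilon/4$. As $\ell(u)\ge u_-$,
\begin{equation}\label{eq:emp}
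\hat R_{\rm m}(\theta)\ge\|\theta\|_1/(2r)\qquad\text{for all }\theta .
\end{equation}

\paragraph{Step 3: localization.} The rest follows the usual argument for $\ell_1$-penalized estimators \cite{vdg}. Let $\theta^*$ be the coefficient vector of $\gamma h$, where $\gamma=\log\frac{1-\nu}\nu$. This function minimizes the conditional cross-entropy at every $x$. The Fourier coefficients of a Boolean function of degree at most $k$ are multiples of $2^{1-k}$ \cite[Exercise 1.11]{odonnell}, so Parseval's identity gives $\|\theta^*\|_1\le2^{k-1}\gamma$.

Put $B=4(1+2^{k-1}\gamma)/\varepsilon$. Since $\E\hat R_{\rm m}(\theta^*)\le\log2+\|\theta^*\|_1$, we have $\hat R_{\rm m}(\theta^*)\le B$ with probability at least $1-\varepsilon/4$. Let $c_\nu=\log2-R(\theta^*)>0$, which depends only on $\nu$, and set $\alpha=c_\nu\varepsilon/(4B)$.

The ball $\|\theta\|_1\le4rB$ contains $\theta^*$ in its interior. By~\eqref{eq:rad} with $\varphi=\ell$, if $C$ is large then $|\hat R-R|\le\alpha B/3$ on this ball, with probability at least $1-\varepsilon/4$. On the intersection of the four events, every $\theta$ in the ball satisfies
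\[
\hat L(\theta)-\hat L(\theta^*)\ge(1-\alpha)\big(R(\theta)-R(\theta^*)\big)+\alpha\hat R_{\rm m}(\theta)-\tfrac53\alpha B .
\]
On the boundary, \eqref{eq:emp} gives $\hat R_{\rm m}(\theta)\ge2B$, so the right side is positive. By convexity, $\hat L$ attains its minimum and every minimizer $\hat\theta$ lies in the ball. The same inequality then gives $R(\hat\theta)-R(\theta^*)\le4\alpha B$.

Wherever $f_{\hat\theta}(x)h(x)\le0$, the conditional cross-entropy is at least $\log2$, which exceeds its minimum by $c_\nu$. Hence $\mathrm{POE}(f_{\hat\theta})\le4\alpha B/c_\nu=\varepsilon$. \qed

\end{document}
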